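# Structure Learning on Clustered Data under Hidden Confounding and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects graphs describe clustered data through edge weights that vary at random between clusters. Their existing theory assumes independent Gaussian noise of known variance, which excludes hidden common causes. We show that the random effects themselves identify the causal structure, however the noise depends across nodes. Suppose that every edge carries a random effect. For acyclic graphs, two observations per cluster identify the graph, all random-effect variances, and all fixed effects except those leaving a source. The distributions of the noise and random effects are unknown and subject only to mild regularity conditions. The excepted effects are not identifiable, and one observation per cluster is not enough. With Gaussian random effects and light-tailed noise, one observation per cluster gives the same conclusion for every directed graph, including graphs with overlapping cycles. Finally, we recover well-conditioned acyclic graphs in polynomial time from polynomially many clusters, whose size does not grow with the number of nodes. None of these results requires instruments, interventions, faithfulness, or sparse confounding.

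## 1. Introduction

Learning a causal graph from observational data usually requires that all common causes be measured and that there be no feedback. Both requirements are doubtful in applications such as protein signaling. Without them, even linear non-Gaussian models are in general identified only up to an equivalence class (Dai et al., 2026).

Such applications often produce clustered data, for example many cells from each of many patients. For this setting, Thompson, Wand, and Baladandayuthapani (2026) proposed the mixed directed acyclic graph (DAG):

$$
X^{(i)}=X^{(i)}W^{(i)}+\varepsilon^{(i)},\qquad W^{(i)}=B+U^{(i)},\qquad i=1,\dots,m. \tag{1}
$$

Here $X^{(i)}\in\mathbb R^{n_i\times p}$ holds the observations in cluster $i$, the matrix $B$ holds fixed effects, and $U^{(i)}$ holds random effects with variances $\Gamma$. They prove that $(B,\Gamma)$ is identifiable when the noise is standard Gaussian. Their proof recognizes a source by its unit variance and uses only one observation from a cluster. This leaves open whether clustering supplies causal information of its own.

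A small example shows that it does. Take the edges $1\to2$, $2\to3$ and $1\to3$, and let the noise have an arbitrary second-moment matrix $\Omega$. Then

$$
\mathrm E(x_1x_2\mid U)=w_{12}\Omega_{11}+\Omega_{12},\qquad
\mathrm E(x_1x_3\mid U)=w_{23}\,\mathrm E(x_1x_2\mid U)+w_{13}\Omega_{11}+\Omega_{13}.
$$

If $x'$ is a second observation from the same cluster and $\gamma_{12}>0$, independence of the random effects gives

$$
\beta_{23}=\frac{\operatorname{Cov}(x_1x_3,\;x_1'x_2')}{\operatorname{Cov}(x_1x_2,\;x_1'x_2')}.
$$

The second observation acts as an instrument, because it shares the random effects of the first but none of its confounders.

We develop this observation into a theory for unknown graphs. Theorem 3 determines what two observations per cluster identify in a confounded DAG. Theorem 4 allows confounding and feedback together. Proposition 5 shows that both theorems are sharp in several respects. Theorem 6 shows that a confounded DAG can be learned in polynomial time from clusters of bounded size, although no such cluster allows its own $p\times p$ covariance matrix to be estimated.

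Section 2 discusses earlier work. Section 3 defines the model, Section 4 gives the algorithm, and Section 5 states the main results. Section 6 describes their limitations. The proofs are in the appendices.

## 2. Related Work

The identifiability theorem of Thompson et al. (2026) is a mixed-effects analogue of the equal-variance theorem of Peters and Bühlmann (2014). We borrow their device of removing a source by conditioning on its value being zero. Ghassami et al. (2018) orient edges through independent changes of coefficients across domains. Huang et al. (2019) find sources from fourth-order cross-moments when coefficients vary over time. Neither allows hidden confounding. In exchangeable data, a few observations per environment can orient edges in the absence of confounding (Guo et al., 2023) or detect its presence (Karlsson and Krijthe, 2023).

The closest work is that of Zhou, He, and Ni (2022). They allow correlated Gaussian noise and let the coefficients depend on a covariate, which their graph identifiability theorems treat as known. They identify a causal order by assuming that certain conditional variances are nonconstant, and our algorithm uses this ordering principle. To identify the graph, they further assume that no node is joined to a parent by a path of confounded pairs. They leave multivariate graphs with both cycles and confounding open. Theorem 4 settles the mixed-effects counterpart of that problem, with no observed covariate.

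Other approaches to confounding need an external source of variation. Rothenhäusler et al. (2015) handle cycles using shift interventions, and Masten (2018) studies simultaneous equations with random coefficients using instruments. Zou, Li, and Lin (2026), extending Lewbel (2012), identify a confounded DAG from heteroscedasticity with respect to at least $p$ observed auxiliary variables. In our setting, the variation is unobserved and the graph is unknown.

Our proof of Theorem 4 is an instance of identification at infinity (Chamberlain, 1986). Tail behavior has been used to learn acyclic structure by Gnecco et al. (2021) and, through growth conditions on the mechanisms, by Li, Shen, and Pan (2024). Our algorithm uses the polynomial approximation idea of Kong and Valiant (2018) and a linear program in the style of Candès and Tao (2007).

## 3. Confounded Mixed Graphs

### 3.1 Model

Drop the cluster index in (1) and write one observation as a column vector. It satisfies

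$$
Mx=\varepsilon,\qquad M:=I-W^\top,\qquad W=B+U. \tag{2}
$$

Throughout, $B$ and $\Gamma$ have zero diagonals. The entries $u_{jk}$ are independent, with mean zero and finite variances $\gamma_{jk}$. The matrices $U^{(i)}$ are iid. The noise vectors are iid across all observations and independent of the random effects. We write $\beta_k$, $u_k$ and $w_k$ for the $k$th columns of $B$, $U$ and $W$.

The coordinates of $\varepsilon$ may depend on one another in any way. Thus any number of hidden variables may enter the noise, nonlinearly and at every node.

The graph $\mathcal G$ has an edge $j\to k$ when $\beta_{jk}\ne0$ or $\gamma_{jk}>0$. A *source* is a node without parents. The model is *fully random* if every edge has $\gamma_{jk}>0$. The graph fitted to proteomic data by Thompson et al. (2026) has this property.

### 3.2 Reduced Form

Suppose that $\mathcal G$ is acyclic, and put $M_0:=I-B^\top$. Then (2) is equivalent to

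$$
x=Zx+\eta,\qquad Z:=M_0^{-1}U^\top,\qquad \eta:=M_0^{-1}\varepsilon. \tag{3}
$$

In a topological order, $Z$ is strictly lower triangular. Its columns $\zeta_1,\dots,\zeta_p$ are independent and centered, with covariance matrices

$$
C_j:=M_0^{-1}\operatorname{diag}(\gamma_{j1},\dots,\gamma_{jp})M_0^{-\top}.
$$

These matrices do not involve the noise. The next proposition recovers the causal parameters from them.

**Proposition 1.** *Let the model be acyclic and fully random, and define $\mathcal R_k:=\{r\in\mathbb R^p:r_k=1,\ C_kr=0\}$. Then*

$$
\gamma_{jk}=\min_{r\in\mathcal R_k}r^\top C_jr\qquad\text{for all }j,k.
$$

*Moreover, every minimizer of $r^\top(\sum_jC_j)r$ over $\mathcal R_k$ satisfies $r_j=-\beta_{jk}$ for each non-source $j\ne k$.*

*Proof.* See Appendix A.

## 4. Polynomial-Time Computation

### 4.1 Population Tests

Let $\Omega:=\mathrm E(\varepsilon\varepsilon^\top)$ and $\Sigma:=\mathrm E(xx^\top\mid U)$. For $\kappa\ge2$ and $0<\Delta\le1$, call a model *$(\kappa,\Delta)$-regular* if it is acyclic and fully random and the following conditions hold.

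1. The eigenvalues of $\Omega$, and almost surely those of $\Sigma$, lie in $[1/\kappa,\kappa]$. Also $\mathrm E(\varepsilon_j^4)\le\kappa$ for all $j$.
2. Every edge satisfies $\gamma_{jk}\ge\Delta$ and $\inf_{a\in\mathbb R}\operatorname{Var}(u_{jk}^2-au_{jk})\ge\Delta$.

For example, the condition on $\Sigma$ holds, with $\kappa$ independent of $p$, if the eigenvalues of $\Omega$ are bounded above and below and $\|W\|_{\mathrm{op}}\le1/2$ almost surely. The matrix $\Omega$ may be dense, and the depth of the graph is unrestricted.

For a set of nodes $S$ and $k\notin S$, define the cluster-specific regression coefficient and residual variance

$$
\theta_{k|S}:=\Sigma_{SS}^{-1}\Sigma_{Sk},\qquad \nu_{k|S}:=\Sigma_{kk}-\Sigma_{kS}\theta_{k|S}.
$$

Both are random through $U$. Put $\Lambda:=(1+\kappa)^{\kappa^2/\Delta}$.

**Proposition 2.** *Let the model be $(\kappa,\Delta)$-regular.*

*(a) Suppose that $S$ contains the parents of all its members and $k\notin S$. If $S$ contains all parents of $k$, then $\operatorname{Var}(\nu_{k|S})=0$. Otherwise $\operatorname{Var}(\nu_{k|S})\ge\Delta/\kappa^2$.*

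*(b) Label the nodes in topological order, and let $\theta_{jl}$ be entry $j$ of $\theta_{l|\{1,\dots,l-1\}}$. For $j<k$, let $V$ be the covariance matrix of $(\theta_{jl})_{j<l\le k}$, indexed by $l$. There is a vector $g^*$ such that*

$$
g_k^*=1,\qquad \|g^*\|_1\le\Lambda,\qquad Vg^*=\gamma_{jk}e_k.
$$

*Proof.* See Appendix B.

Part (a) yields a causal order. Part (b) separates true edges from the variation in regression coefficients that confounding creates.

### 4.2 Estimation from Small Clusters

A small cluster does not allow $\Sigma_{SS}$ to be estimated and inverted. It does allow unbiased estimation of low-degree polynomials in $\Sigma$. Set

$$
\rho:=\frac{\Delta}{8\kappa^2\Lambda^2},\qquad t:=\left\lceil\kappa^2\log(6\kappa^3/\rho)\right\rceil,\qquad n_0:=2t+2. \tag{4}
$$

Given $t+1$ observations $y_1,\dots,y_{t+1}$ from one cluster, define

$$
\hat\theta_{k|S}:=\frac1\kappa\sum_{r=0}^{t-1}\Big\{\prod_{a=1}^r\big(I-\kappa^{-1}y_{a,S}y_{a,S}^\top\big)\Big\}y_{t,S}\,y_{t,k},
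\qquad
\hat\nu_{k|S}:=y_{t+1,k}\big(y_{t+1,k}-y_{t+1,S}^\top\hat\theta_{k|S}\big).
$$

To estimate a variance or covariance in Proposition 2, compute the first statistic from $t+1$ observations in each cluster and the second from $t+1$ others. Call the results $F_i$ and $F_i'$. For disjoint pairs of clusters $(i,i')$, form

$$
\tfrac12(F_i-F_{i'})(F'_i-F'_{i'}). \tag{5}
$$

Divide the pairs into $K:=\lceil8\log(2p^3/\alpha)\rceil$ blocks of equal size, and take the median of the block averages. Here $\alpha$ is the permitted probability of error.

**Algorithm 1.**

1. Start with $S=\emptyset$. Repeatedly append to $S$ the smallest $k\notin S$ whose estimate of $\operatorname{Var}(\nu_{k|S})$ is at most $\Delta/(2\kappa^2)$. Relabel the nodes in the resulting order.
2. For each $j<k$, compute the entrywise estimate $\hat V$ of $V$. Find $g$ satisfying
$$
g_k=1,\qquad\|g\|_1\le\Lambda,\qquad|(\hat Vg)_l|\le\rho\Lambda\quad(j<l<k).
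$$
3. Include the edge $j\to k$ if $(\hat Vg)_k>\Delta/2$.

The algorithm reports failure if a step has no solution.

### 4.3 Computational Complexity

Horner's rule evaluates $\hat\theta_{k|S}$ in $O(tp)$ operations. Algorithm 1 therefore uses $O(mtp^3)$ arithmetic operations, together with fewer than $p^2$ linear programs having $O(p)$ variables and constraints.

## 5. Statistical Properties

### 5.1 Setup

We say that a distribution *determines* a parameter if any two models that satisfy the stated assumptions and generate that distribution share the parameter. The two models may have different graphs, noise distributions and random-effect distributions. All constants in the following assumptions may be unknown.

### 5.2 Assumptions

**Assumption 1.** *The graph is acyclic. The noise has a continuous density $q$ with $q(0)>0$ and $q(e)\le C(1+\|e\|)^{-p-3}$. No random effect is supported on exactly two points.*

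The decay condition ensures finite second moments, including after conditioning. It permits polynomial tails.

**Assumption 2.** *The graph is any directed graph without self-loops. The model is fully random, with Gaussian random effects. The noise has a continuous positive density satisfying $q(e)\le C\exp\{-\|e\|^2/(2\tau^2)\}$ for some $\tau>0$.*

Under Assumption 2, the matrix $M$ is almost surely invertible, and $x$ is the unique solution of (2). No stability condition is imposed. The assumption covers Gaussian noise with any nonsingular covariance matrix, as well as finite mixtures of such distributions.

### 5.3 Results

Our first theorem concerns acyclic graphs with general noise.

**Theorem 3.** *Under Assumption 1, the joint distribution of two observations from one cluster determines $C_1,\dots,C_p$. Among fully random models, it therefore determines $\mathcal G$, $\Gamma$, and $\beta_{jk}$ for every non-source $j$.*

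*Proof.* See Appendix C.

The theorem holds at every parameter value, including $B=0$. Every parent may be confounded with its child. We note two consequences for fully random models.

First, cluster-level confounders can be added. Suppose that the right-hand side of (2) is $\varepsilon+\xi$, where $\xi$ is shared by the cluster and may depend on $U$, and the noise is independent of $(U,\xi)$. Two disjoint within-cluster differences satisfy (2) with noise density $q*q(-\,\cdot)$, which again satisfies Assumption 1. Four observations per cluster therefore suffice.

Second, suppose that $\mathrm E(\varepsilon_k\varepsilon_s)=0$ whenever $s$ is a source and $k$ is not. The equations $\mathrm E\{(x_k-\beta_k^\top x)x_s\}=0$, one for each source, then determine the remaining entries of $B$. In particular, a fully random mixed DAG with independent centered noise is completely identifiable without any knowledge of the noise variances.

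The next theorem removes acyclicity.

**Theorem 4.** *Under Assumption 2, the distribution of one observation determines $\mathcal G$, $\Gamma$, and $\beta_{jk}$ for every non-source $j$.*

*Proof.* See Appendix D.

Cycles may overlap in any way, and there is no ambiguity from permuting the structural equations. If the graph has no source, all of $(B,\Gamma)$ is identified. The following proposition describes the limits of both theorems.

**Proposition 5.**

*(a) Under either assumption, the fixed effect on an edge leaving a source can be changed to any value, with a suitable change of noise, without changing the distribution of a cluster of any size.*

*(b) Under Assumption 1 with Gaussian random effects, every acyclic pair $(B',\Gamma')$ having the same matrices $C_j$ generates, with suitable noise, the same distribution for clusters of any size.*

*(c) One observation does not suffice in Theorem 3. For every $a\in(0,2)$, Theorem 4 fails if its tail condition is replaced by $q(e)\le C\exp(-c\|e\|^a)$.*

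*(d) If two-point random effects are allowed, the direction of an edge can be unidentifiable for every cluster size.*

*Proof.* See Appendix E.

Theorem 3 and part (b) characterize equivalence completely for acyclic models with Gaussian random effects, even when some edges have only a fixed effect. Our last theorem gives a finite-sample guarantee.

**Theorem 6.** *Fix $\kappa\ge2$ and $\Delta\in(0,1]$, and let $n_0$ be as in (4). There is a constant $C$, depending only on $(\kappa,\Delta)$, with the following property. For every $p\ge2$, $\alpha\in(0,1)$ and $(\kappa,\Delta)$-regular model, Algorithm 1 returns $\mathcal G$ with probability at least $1-\alpha$, provided that*

$$
\min_in_i\ge n_0\qquad\text{and}\qquad m\ge Cp^{2n_0}\log(p/\alpha).
$$

*Proof.* See Appendix F.

The required cluster size is independent of $p$. The theorem needs no noise density and no irrepresentability condition. It concerns the output of a polynomial-time procedure, whereas the consistency theorem of Thompson et al. (2026) concerns a global minimizer of a nonconvex objective for fixed $p$.

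## 6. Final Remarks

Independent variation of edge weights between clusters is enough to learn causal structure under unrestricted dependence in the noise. Two observations per cluster suffice for acyclic graphs, and Gaussian random effects with light-tailed noise extend the conclusion to feedback. The substantive assumptions are linearity, independent random effects, and a noise distribution common to all clusters.

Several questions remain. We have not proved identifiability for feedback combined with heavy-tailed noise or non-Gaussian random effects. The proof of Theorem 4 uses extreme tails and does not supply an efficient estimator. Theorem 6 requires bounded random effects, and its exponent is too large for the bound to be a practical guide. We do not know whether two observations per cluster permit polynomial sample complexity.

## Appendix A. Proof of Proposition 1

Write $r=M_0^\top g=(I-B)g$. Then

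$$
r^\top C_jr=\sum_l\gamma_{jl}g_l^2.
$$

Since $C_k$ is positive semidefinite, $C_kr=0$ if and only if $g$ vanishes on the children of $k$. In that case $r_k=g_k-\sum_l\beta_{kl}g_l=g_k$, because the model is fully random. Thus $\mathcal R_k$ corresponds to the vectors $g$ that vanish on the children of $k$ and have $g_k=1$. Each satisfies $\sum_l\gamma_{jl}g_l^2\ge\gamma_{jk}$, and $g=e_k$ attains equality for all $j$. This proves the first claim.

The sum $\sum_j\gamma_{jl}$ is positive exactly when $l$ is not a source. Hence $g$ minimizes $\sum_l(\sum_j\gamma_{jl})g_l^2$ exactly when $g-e_k$ is supported on the sources. For a source $s$, we have $(I-B)e_s=e_s$. Every minimizing $r$ therefore agrees with $e_k-\beta_k$ outside the sources. ∎

## Appendix B. Proof of Proposition 2

We first record some bounds. Since $\Sigma^{-1}=M^\top\Omega^{-1}M$ and $\Sigma=M^{-1}\Omega M^{-\top}$, regularity gives

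$$
\|M\|_{\mathrm{op}}\le\kappa,\qquad\|M^{-1}\|_{\mathrm{op}}\le\kappa. \tag{6}
$$

Consequently $\sum_k\gamma_{jk}\le\sum_k\mathrm E(w_{jk}^2)\le\kappa^2$, so each node has at most $\kappa^2/\Delta$ children. Also $\theta_{k|S}^\top\Sigma_{SS}\theta_{k|S}\le\Sigma_{kk}$, which together with the eigenvalue bounds gives

$$
\|\theta_{k|S}\|\le\kappa,\qquad 1/\kappa\le\nu_{k|S}\le\kappa. \tag{7}
$$

**Part (a).** Given $U$, the quantity $\nu_{k|S}$ is the squared $L^2$ distance from $x_k$ to the span of $x_S$. This span equals that of $\varepsilon_S$, since $\varepsilon_S=M_{SS}x_S$. If all parents of $k$ belong to $S$, then $x_k-\varepsilon_k$ lies in the span. Thus $\nu_{k|S}=\Omega_{kk}-\Omega_{kS}\Omega_{SS}^{-1}\Omega_{Sk}$ is constant.

Otherwise, choose a parent $j\notin S$ and condition on all random effects except $u_{jk}$. None of $x_S$, $x_j$ and $x_k-u_{jk}x_j$ depends on $u_{jk}$. Hence $\nu_{k|S}$ is a quadratic in $u_{jk}$ with leading coefficient $\nu_{j|S}\ge1/\kappa$. Its conditional variance is at least $\Delta/\kappa^2$, and so is its variance.

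**Part (b).** For $S=\{1,\dots,l-1\}$, let $c_l:=\Omega_{SS}^{-1}\Omega_{Sl}$, with entries $c_{il}$. As in (7), $\|c_l\|\le\kappa$. We have

$$
x_l=w_l^\top x+c_l^\top M_{SS}x_S+(\varepsilon_l-c_l^\top\varepsilon_S),
$$

and the last term is orthogonal to $x_S$ given $U$. It follows that $\theta_{jl}=w_{jl}+c_{jl}-\sum_{j<i<l}w_{ji}c_{il}$. Centering gives

$$
u_{jl}=(\theta_{jl}-\mathrm E\theta_{jl})+\sum_{j<i<l}c_{il}u_{ji}. \tag{8}
$$

Only children $i$ of $j$ contribute to the sum. Start at $l=k$ and substitute (8) repeatedly for these children. The result is

$$
u_{jk}=\sum_{j<l\le k}g_l^*(\theta_{jl}-\mathrm E\theta_{jl}),\qquad g_k^*=1.
$$

Each term in the expansion corresponds to a subset of the children of $j$ that precede $k$. A subset of size $r$ contributes a coefficient of absolute value at most $\kappa^r$. Hence $\|g^*\|_1\le\Lambda$. Finally, (8) and independence give

$$
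(Vg^*)_l=\operatorname{Cov}(\theta_{jl},u_{jk})=\gamma_{jk}1\{l=k\}.\qquad∎
$$

## Appendix C. Proof of Theorem 3

We work with (3). The density $h$ of $\eta$ satisfies the same conditions as $q$. Each entry of $Z$ is a linear combination of independent random effects, so it either vanishes almost surely or has at least three support points.

Since $\det(I-Z)=1$, two observations have joint density

$$
f(x,x')=\mathrm E\big[h\{(I-Z)x\}\,h\{(I-Z)x'\}\big].
$$

This function is continuous by bounded convergence. The distribution of the observations therefore determines it at every point.

**Part 1: Removing nodes.** Call a proper subset $S$ of the nodes *closed* if $Z_{SR}=0$ almost surely, where $R:=S^c$. For closed $S$ and $x_S=0$, the vector $(I-Z)x$ has components $0$ on $S$ and $(I-Z_{RR})x_R$ on $R$.

Consequently, the restriction of $f$ to $x_S=x'_S=0$, normalized to integrate to one, is the joint density of

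$$
y=A\tilde\eta,\qquad y'=A\tilde\eta',\qquad A:=(I-Z_{RR})^{-1}. \tag{9}
$$

Here $\tilde\eta$ and $\tilde\eta'$ are independent of each other and of $Z$, with density proportional to $h(0_S,\cdot)$. The normalizing constant is positive and finite by Assumption 1. The same assumption makes $\Psi:=\mathrm E(\tilde\eta\tilde\eta^\top)$ finite. It is positive definite because $\tilde\eta$ has a density.

**Part 2: Finding an order.** We claim that, for $k\in R$, the variables $y_k$ and $y_k'$ are independent if and only if row $k$ of $Z_{RR}$ vanishes almost surely.

If the row vanishes, then $y_k=\tilde\eta_k$ and $y'_k=\tilde\eta_k'$, which are independent. Conversely, suppose that $y_k$ and $y_k'$ are independent. They are iid given $Z$, so for every rational $r$,

$$
\operatorname{Var}\{\Pr(y_k\le r\mid Z)\}=\operatorname{Cov}\big(1\{y_k\le r\},1\{y_k'\le r\}\big)=0.
$$

The conditional distribution of $y_k$ is therefore almost surely constant. In particular, $\mathrm E(y_k^2\mid Z)=a_k^\top\Psi a_k$ is constant, where $a_k^\top$ is row $k$ of $A$.

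Suppose that row $k$ of $Z_{RR}$ does not vanish. In a topological order of the model, let $j\in R$ be the last node for which $Z_{kj}$ is not almost surely zero. The identity $A=I+Z_{RR}A$ gives

$$
a_k=e_k+\sum_{i\in R,\ i<j}Z_{ki}a_i+Z_{kj}a_j.
$$

All quantities on the right except $Z_{kj}$ depend only on columns preceding $j$. Given those columns, $a_k^\top\Psi a_k$ is a quadratic in $Z_{kj}$ with leading coefficient $a_j^\top\Psi a_j>0$. It cannot be constant on three support points. This contradiction proves the claim.

Now start with $S=\emptyset$, and repeatedly append a node $k$ for which $y_k$ and $y'_k$ are independent. Such a node exists because $Z_{RR}$ is triangular up to permutation. By the claim, the enlarged set remains closed. The procedure uses only $f$, so it yields one order in which $Z$ is strictly lower triangular for every model generating $f$. Label the nodes in this order.

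**Part 3: Finding the matrices $C_j$.** Fix $j$, and apply (9) with $R=\{j,\dots,p\}$. Then $y_j=\tilde\eta_j$. For $i\ge j$, the vector $\zeta_i$ vanishes outside $R$, so we regard it as a vector on $R$, and likewise regard $C_i$ as a matrix on $R$.

The random vector $v:=\mathrm E(yy_j\mid Z)=A\Psi e_j$ satisfies

$$
v=\Psi e_j+\sum_{i\ge j}\zeta_iv_i.
$$

The coordinate $v_i$ depends only on $\zeta_j,\dots,\zeta_{i-1}$. By independence and induction, the terms $\zeta_iv_i$ are square integrable, centered and mutually uncorrelated. Hence

$$
\operatorname{Cov}(v)=\sum_{i\ge j}\mathrm E(v_i^2)\,C_i. \tag{10}
$$

Both $\operatorname{Cov}(v)$ and the coefficients in (10) are determined by $f$, because

$$
\mathrm E(v)=\mathrm E(yy_j),\qquad \mathrm E(vv^\top)=\mathrm E\big(y_jy_j'\,y\,y'^\top\big).
$$

The last expectation converges absolutely, since $\mathrm E(\|y\|\,|y_j|\mid Z)\le\|A\|_{\mathrm{op}}\operatorname{tr}\Psi$ and the entries of $A$ are square integrable.

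The coefficient of $C_j$ in (10) is $\Psi_{jj}^2>0$. Applying (10) for $j=p,p-1,\dots,1$ therefore determines every $C_j$. Proposition 1 gives the remaining claims. ∎

## Appendix D. Proof of Theorem 4

Let $N$ be the number of edges. The determinant of $M$ is a polynomial of degree at most $p$ in the $N$ nondegenerate random effects. Since the model is fully random, these can be set to $U=-B$, where the determinant equals one. Thus $M$ is almost surely invertible, and $x$ has the continuous density

$$
f(x)=\mathrm E\{|\det M|\,q(Mx)\}.
$$

Define

$$
D_l:=\operatorname{diag}(\gamma_{1l},\dots,\gamma_{pl}),\qquad\mu_l(x):=x_l-\beta_l^\top x,\qquad\sigma_l^2(x):=x^\top D_lx.
$$

For fixed $x$, the variable $(Mx)_l$ is $\mathrm N(\mu_l,\sigma_l^2)$. Constants in this appendix may depend on the model.

Full randomness and the Cauchy–Schwarz inequality give $|\beta_l^\top x|\le C\sigma_l$. For a non-source $l$, we also have $\sigma_l\ge c\min_i|x_i|$. Therefore

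$$
\frac{|\mu_l|}{\sigma_l}\le C\Big(1+\frac{|x_l|}{\min_i|x_i|}\Big). \tag{11}
$$

The proof rests on the following bounds, in which the Jacobian contributes only polynomial factors.

**Lemma 7.** *For every $x$ and $k$,*

$$
f(x)\le C(1+\|x\|)^2\exp\Big\{-\frac{\mu_k^2}{2(\sigma_k^2+\tau^2)}\Big\}. \tag{12}
$$

*For each $L\ge1$, there is $c_L>0$ such that*

$$
f(x)\ge c_L\|x\|^{-N-2p}\exp\Big\{-\frac12\sum_{l\text{ non-source}}\frac{\mu_l^2}{\sigma_l^2}\Big\} \tag{13}
$$

*whenever $|x_l|\ge1$ for all nodes and $|x_l|\le L$ for all sources.*

*Proof.* Hadamard's inequality gives $|\det M|\le\prod_l(1+\|w_l\|)$. Since the columns $w_l$ are independent,

$$
f(x)\le C\,\mathrm E\Big[(1+\|w_k\|)\exp\Big\{-\frac{(\mu_k-u_k^\top x)^2}{2\tau^2}\Big\}\Big].
$$

The exponential factor has expectation at most $\exp[-\mu_k^2/\{2(\sigma_k^2+\tau^2)\}]$. Weighting by this factor makes $u_k$ Gaussian, with mean $\mu_kD_kx/(\sigma_k^2+\tau^2)$ and covariance at most $D_k$. This mean has norm at most $C\|x\|^2$, which proves (12).

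For (13), collect the nondegenerate random effects in $u\in\mathbb R^N$. Define $u^*$ by $u_l^*:=\mu_lD_lx/\sigma_l^2$ for each non-source $l$. At $u^*$, we have

$$
(Mx)_l=0,\qquad\sum_{j:\gamma_{jl}>0}\frac{(u_{jl}^*)^2}{\gamma_{jl}}=\frac{\mu_l^2}{\sigma_l^2},\qquad\|u^*\|\le C\|x\|.
$$

Consider the ball of radius $1/\|x\|$ about $u^*$. On this ball, $|(Mx)_l|\le1$ at non-sources and $|(Mx)_l|=|x_l|\le L$ at sources. Hence $q(Mx)$ is bounded below by a positive constant depending on $L$. The Gaussian density of $u$ on the ball is at least $c\exp(-\frac12\sum_l\mu_l^2/\sigma_l^2)$, because its exponent differs from that at $u^*$ by a bounded amount.

It remains to bound the determinant on average. Let $P(v)$ be the value of $\det M$ at $u=u^*+v/\|x\|$. Taking $U=-B$ shows that $P(v_0)=1$ for some $\|v_0\|\le C\|x\|^2$. Equivalence of norms on polynomials of degree at most $p$ gives

$$
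1=|P(v_0)|\le C(1+\|v_0\|)^p\int_{\|v\|\le1}|P(v)|\,dv.
$$

Thus the integral of $|\det M|$ over the ball is at least $c\|x\|^{-N-2p}$. Multiplying the three lower bounds proves (13). ∎

**Part 1: Random-effect variances.** Fix $k$ and a vector $z$ with $z_k=0$ and $|z_l|\ge1$ for $l\ne k$. With the convention $1/\infty=0$, define

$$
J_k(z):=\Big[\liminf_{s\to\infty}\frac{-2\log f(z+se_k)}{s^2}\Big]^{-1}.
$$

Along this line, $\mu_k=s+O(1)$ and $\sigma_k^2=\sigma_k^2(z)$. Thus (12) gives $J_k(z)\le\sigma_k^2(z)+\tau^2$.

If $k$ is not a source, then (13) applies, and its terms with $l\ne k$ remain bounded by (11). Hence $J_k(z)\ge\sigma_k^2(z)$. If $k$ is a source, this inequality holds because $\sigma_k=0$. In both cases,

$$
\sum_j\gamma_{jk}z_j^2=\lim_{L\to\infty}\frac{J_k(Lz)}{L^2}.
$$

The right-hand side depends only on $f$. Varying $z$ and $k$ determines $\Gamma$, and hence the graph, its sources, and the functions $\sigma_l^2$.

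**Part 2: Fixed effects.** Entries of $B$ outside the graph are zero. Let $j\to k$ be an edge with $j$ a non-source, and write $\beta:=\beta_{jk}$ and $\gamma:=\gamma_{jk}$. For fixed $L\ge1$, take

$$
x_j=s,\qquad x_k=s^3/L,\qquad x_l=L\quad(l\ne j,k).
$$

As $s\to\infty$, we have $\beta_k^\top x=\beta s+O(1)$ and $\sigma_k^2=\gamma s^2+O(1)$. It follows that

$$
\frac{\mu_k^2}{\sigma_k^2}-\frac{x_k^2}{\sigma_k^2}=-\frac{2\beta}{\gamma L}s^2+o(s^2),
\qquad
0\le\frac{\mu_k^2}{\sigma_k^2}-\frac{\mu_k^2}{\sigma_k^2+\tau^2}\le\frac{\tau^2}{\gamma^2L^2}s^2+o(s^2).
$$

Neither $j$ nor $k$ is a source, so (13) applies. By (11), its terms with $l\ne k$ sum to at most $C(1+s^2/L^2)$, where $C$ does not depend on $L$. Now define

$$
F(L):=\liminf_{s\to\infty}\frac1{s^2}\Big\{-2\log f(x)-\frac{x_k^2}{\sigma_k^2(x)}\Big\},
$$

which is determined by $f$ in view of Part 1. Lemma 7 yields

$$
-\frac{2\beta}{\gamma L}-\frac{\tau^2}{\gamma^2L^2}\le F(L)\le-\frac{2\beta}{\gamma L}+\frac C{L^2}.
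$$

Therefore $\beta=-(\gamma/2)\lim_{L\to\infty}LF(L)$. ∎

## Appendix E. Proof of Proposition 5

**Part (a).** A source $s$ satisfies $x_s=\varepsilon_s$. Replacing $\beta_{sk}$ by $\beta_{sk}+c$ and $\varepsilon_k$ by $\varepsilon_k-c\varepsilon_s$ leaves every observation unchanged. Both assumptions are preserved by invertible linear transformations of the noise.

**Part (b).** In both models, the columns of $Z$ are independent with distributions $\mathrm N(0,C_j)$. The noise $\varepsilon':=(I-B'^\top)M_0^{-1}\varepsilon$ gives the same $\eta$. The claim follows from (3).

**Part (c).** Choose $\lambda\ge2$ with $a':=2\lambda/(\lambda+2)\ge a$. Let $x_1$ have density proportional to $\exp(-|x_1|^\lambda)$, and let $x_2=ux_1+\varepsilon_2$, with $u$ and $\varepsilon_2$ independent standard Gaussians. One observation has the positive continuous density

$$
f(x)\propto(1+x_1^2)^{-1/2}\exp\Big\{-|x_1|^\lambda-\frac{x_2^2}{2(1+x_1^2)}\Big\}.
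$$

For $b\ge1$, comparison of $b$ with $|x_2|^{4/(\lambda+2)}$ shows that $b^{\lambda/2}+x_2^2/b\ge|x_2|^{a'}$. Taking $b=1+x_1^2$ gives $f(x)\le C\exp(-c\|x\|^a)$. The empty graph with noise density $f$ generates the same distribution of one observation. Both models satisfy Assumption 1 and the relaxed version of Assumption 2.

**Part (d).** Let $u$ be uniform on $\{-1,1\}$. In the first model, $x_1\sim\mathrm N(0,1)$ and $x_2=ux_1+\mathrm N(0,1)$. In the second, $x_2\sim\mathrm N(0,2)$ and $x_1=(u/2)x_2+\mathrm N(0,1/2)$. The noise terms are independent. Given $u$, both models produce iid centered Gaussian vectors with variances $1$ and $2$ and covariance $u$. ∎

## Appendix F. Proof of Theorem 6

Constants in this appendix depend only on $(\kappa,\Delta)$.

**Part 1: Bias.** Conditional independence of the observations gives

$$
\tilde\theta:=\mathrm E(\hat\theta_{k|S}\mid U)=\{I-(I-\Sigma_{SS}/\kappa)^t\}\theta_{k|S},
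\qquad
\tilde\nu:=\mathrm E(\hat\nu_{k|S}\mid U)=\Sigma_{kk}-\Sigma_{kS}\tilde\theta.
$$

Put $b:=\kappa(1-\kappa^{-2})^t$, so that $b\le\rho/(6\kappa^2)$ by (4). By (7),

$$
\|\tilde\theta-\theta_{k|S}\|\le b,\qquad|\tilde\nu-\nu_{k|S}|\le\kappa b.
$$

The expectation of (5) is $\operatorname{Cov}(F_i,F_i')$. Since $F_i$ and $F_i'$ use disjoint observations, this equals the covariance of their conditional means given $U$. The quantities they approximate are bounded by $\kappa$. The bias of (5) is therefore at most

$$
\kappa b(2\kappa+\kappa b)\le3\kappa^2b\le\rho/2.
$$

**Part 2: Sampling error.** By (6), we have $\mathrm E(\|x\|^4\mid U)\le\kappa^5p^2$. Each of $\|\hat\theta_{k|S}\|$ and $|\hat\nu_{k|S}|$ is at most

$$
C\prod_{a=1}^{t+1}(1+\|y_a\|^2).
$$

Their conditional second moments are thus at most $Cp^{2t+2}=Cp^{n_0}$. By conditional independence, (5) has second moment at most $Cp^{2n_0}$.

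For a sufficiently large constant in the theorem, Chebyshev's inequality puts each block average within $\rho/2$ of its mean with probability at least $3/4$. Hoeffding's inequality then puts the median within $\rho/2$ of that mean with probability at least $1-e^{-K/8}$. Together with Part 1, any specified variance or covariance is estimated to accuracy $\rho$ with probability at least $1-\alpha/(2p^3)$.

**Part 3: Recovery.** Consider the deterministic order obtained by always choosing the smallest remaining node whose parents have all been chosen. Along this order, the algorithm needs at most $p^2$ variances and $p^3$ covariances. With probability at least $1-\alpha$, all are estimated to accuracy $\rho$. We work on this event.

Since $\rho<\Delta/(2\kappa^2)$, Proposition 2(a) shows by induction that Step 1 follows this order.

Fix $j<k$. The vector $g^*$ from Proposition 2(b) is feasible in Step 2. Every feasible $g$ satisfies $|(Vg)_l|\le2\rho\Lambda$ for $j<l<k$. By symmetry of $V$,

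$$
\gamma_{jk}=g^\top Vg^*=(Vg)_k+\sum_{j<l<k}g_l^*(Vg)_l.
$$

Consequently,

$$
|(\hat Vg)_k-\gamma_{jk}|\le\rho\Lambda+2\rho\Lambda^2\le3\rho\Lambda^2<\Delta/2.
$$

An edge has $\gamma_{jk}\ge\Delta$ and a non-edge has $\gamma_{jk}=0$. Step 3 therefore returns exactly the edges of $\mathcal G$. ∎
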